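\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\qed}{\hfill$\square$\par}

\begin{document}

\title{Exact Limits of Iterative Sparse Signal Recovery\\ with Local, Universally Divergence-Free Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Divergence-free estimators remove the Onsager term from approximate message passing. Mimura's analysis of the resulting iteration defines them by zero mean divergence for every prior and every noise level. A scalar function with this property is constant, but useful estimators exist if each output may read several inputs. In this paper, we determine how well they can perform. We treat Lipschitz estimators, i.i.d.\ signals of finite variance, i.i.d.\ Gaussian matrices and the matched filter, with the large system limit taken at a fixed number of iterations. If each output reads at most $k$ inputs, the best achievable mean squared error obeys an exact scalar recursion, expressed through a one-dimensional spectral problem. For a Bernoulli--Gaussian signal of density $\epsilon$, this error never falls below $\epsilon^k$, even without noise and at any compression rate. We also find the best denoising error when only the average number of reads is limited. For Bernoulli--Gaussian signals, any average above one removes the floor and approaches the optimal matched-filter recursion of orthogonal approximate message passing.
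\end{abstract}

\section{Introduction}
Let a vector $x_0\in\R^N$ be observed through
\begin{equation}
 y=Ax_0+\omega\in\R^M ,
\end{equation}
where $A$ has i.i.d.\ $\mathcal N(0,1/M)$ entries and $\omega$ has i.i.d.\ $\mathcal N(0,\sigma^2)$ entries, $\sigma\ge0$. The \emph{compression rate} is $\delta=\lim M/N\in(0,\infty)$. The entries of $x_0$ are i.i.d.\ copies of a variable $X$ with $0<\Var X<\infty$, and $A,x_0,\omega$ are independent. Our main example is the Bernoulli--Gaussian prior with \emph{signal density} $\epsilon\in(0,1)$: $X$ is standard Gaussian with probability $\epsilon$ and is zero otherwise.

Approximate message passing (AMP) estimates $x_0$ iteratively, and its mean squared error (MSE) follows a scalar recursion called state evolution (SE) \cite{DMM,BM}. Orthogonal AMP (OAMP) of Ma and Ping \cite{MP} needs no Onsager term, because its estimators have zero mean divergence. Mimura \cite{Mim} derived its SE for Gaussian matrices and the matched filter by generating functional analysis. Rigorous results cover unitarily invariant matrices \cite{RSF,Tak} and non-separable estimators \cite{BMN}.

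The divergence-free property has two versions. Ma and Ping impose it at the true prior and the current noise level. One must then know both, or estimate the divergence by averaging over all $N$ coordinates. Definition~2 of \cite{Mim} imposes it for \emph{every} prior and \emph{every} noise level. We call this version \emph{universal}. It makes the Onsager term vanish however badly the estimator is matched to the data. A universal scalar estimator is constant. With two inputs per output there are already many examples, such as
\[
 \eta_n(u)=f(u_n)b'(u_{n+1})-b(u_n)f'(u_{n+1}).
\]
This raises the question of how much the universal property costs when each output can read only a few inputs.

The optimum under the weaker constraint is known. It was found in \cite{MP} and, in the setting of self-supervised denoising, by Tachella, Davies and Jacques \cite{TDJ}. Blind-spot denoisers \cite{BR} are universal, but they cannot beat a constant on an i.i.d.\ signal. Herbreteau and Meunier \cite{HM} constructed neural networks whose divergence vanishes identically. We know of no published determination of what an iteration built from such estimators can achieve.

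In this paper, we answer the question for Lipschitz estimators. Theorem~\ref{th:k} gives the least denoising error with at most $k$ reads per output, for every $k$. Theorem~\ref{th:avg} gives the least error, as $N\to\infty$, with a prescribed average number of reads. Theorem~\ref{th:it} gives the best possible SE recursion for the iteration of \cite{Mim} with at most $k$ reads. Theorem~\ref{th:bg} evaluates these results for the Bernoulli--Gaussian prior. With at most $k$ reads the MSE is at least $\epsilon^k$, so exact recovery is impossible. With slightly more than one read on average, any positive target MSE is reached in the noiseless case, provided that $\delta$ exceeds the threshold of matched-filter OAMP.

Section II fixes the definitions and the algorithm. Section III contains the theorems and their proofs. Section IV discusses their scope, and Section V summarizes. Three technical lemmas are proved in the Appendix.

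\section{Preliminaries}
For $\tau>0$ let $U=X+\tau Z$, where $Z\sim\mathcal N(0,1)$ is independent of $X$. Its density $p$ is smooth and positive. We put
\[
 \rho=-p'/p,\qquad J=\E\rho(U)^2,\qquad \rho_*=\sup|\rho|\in(0,\infty].
\]
Since $\rho(U)=\E[Z|U]/\tau$, the Fisher information $J$ is finite, and $\E f'(U)=\E[f(U)\rho(U)]$ for Lipschitz $f$. The minimum MSE is $\mmse(\tau)=\tau^2-\tau^4J$. It is positive and non-decreasing in $\tau$. We write $z$ for a standard Gaussian vector and $\phi_\tau$ for the $\mathcal N(0,\tau^2I)$ density. Indices of vectors in $\R^N$ are taken modulo $N$.

\subsection{Divergence-Free and Local Properties}
An \emph{estimator} is a deterministic Lipschitz map $\eta:\R^N\to\R^N$. Its risk is
\[
 r(\eta,\tau)=N^{-1}\E\|\eta(x_0+\tau z)-x_0\|^2 .
\]
A sequence of estimators is \emph{regular} if the Lipschitz constants and $\|\eta(0)\|/\sqrt N$ are bounded in $N$.

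\begin{definition}[Universally Divergence-Free Property]
An estimator is \emph{universally divergence-free} (UDF) if $\E\dv\eta(x+\tau z)=0$ for every $\tau>0$ and every random vector $x$ with i.i.d.\ entries, independent of $z$.
\end{definition}

For $N=1$ this is Definition~2 of \cite{Mim}. A UDF estimator may still be tuned to the true prior and noise level. If $\eta$ is UDF and $u=x_0+\tau z$, Stein's lemma gives $\E[z\cdot\eta(u)]=0$. Hence
\begin{equation}\label{eq:sure}
 r(\eta,\tau)+\tau^2=N^{-1}\E\|u-\eta(u)\|^2 .
\end{equation}

\begin{definition}[Local Property]
Let output $n$ be computed by reading $u_n$ and then further distinct entries, one at a time. The next index, the decision to stop and the output are Borel functions of the values read so far. Let $K_n$ be the number of entries read. The estimator is \emph{$k$-local} if $K_n\le k$ for all $n$ and all inputs. Its \emph{mean number of reads} is $N^{-1}\sum_n\E K_n$ on the input $x_0+\tau z$.
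\end{definition}

Block estimators and sliding-window estimators of size $k$ are $k$-local. The value $k=\infty$ means no restriction.

\subsection{The Iteration}
Starting from $x^{(0)}=0$, the algorithm of \cite{Mim} computes
\begin{equation}\label{eq:alg}
 u^{(t)}=x^{(t)}+A^\top(y-Ax^{(t)}),\quad x^{(t+1)}=\eta^{(t)}(u^{(t)}).
\end{equation}
Its SE, which here may depend on $N$, is
\begin{equation}\label{eq:se}
 e_0=\E X^2,\quad \tau_t^2=\sigma^2+e_t/\delta,\quad e_{t+1}=r(\eta^{(t)},\tau_t).
\end{equation}

\begin{lemma}\label{lem:se}
Fix $t$. Let $\eta^{(0)},\dots,\eta^{(t)}$ be regular, and let all except possibly $\eta^{(t)}$ be UDF. Then, in probability,
\[
 N^{-1}\|x^{(t+1)}-x_0\|^2-e_{t+1}\to0,
\]
and $N^{-1}\sum_n\varphi(u_n^{(t)})-\E\varphi(X+\tau_tZ)\to0$ for every Lipschitz $\varphi:\R\to\R$.
\end{lemma}

This is a consequence of \cite{BMN}; see Appendix A.

\subsection{The Optimum of Ma and Ping}
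For a scalar $f$ with $\E f'(U)=0$ at the true prior only, the least risk is \cite{MP}
\begin{equation}\label{eq:mp}
 \psi_\infty(\tau)=\frac1J-\tau^2=\Bigl(\frac1{\mmse(\tau)}-\frac1{\tau^2}\Bigr)^{-1}.
\end{equation}
Indeed, the constraint says that $f\perp\rho$ in $L^2(p)$, and the risk is then $\E(U-f(U))^2-\tau^2$. Since $\E[U\rho(U)]=1$, the squared distance from the identity function to $\rho^\perp$ is $1/J$.

\section{Analysis}
We first introduce a spectral representation. We then solve the two denoising problems and apply the solutions to (\ref{eq:alg}).

\subsection{Spectral Representation}
On $L^2(p)$ put $D^*g=-(pg)'/p$. Let $H$ be the Friedrichs extension of
\[
 g\mapsto (D^*g)'=-g''+(\rho g)',\qquad g\in C_c^\infty(\R).
\]
Its quadratic form is $\|D^*g\|^2\ge0$. This is the one-dimensional case of the operator of Helffer and Sj\"ostrand \cite{HS}.

Suppose that $g$ is smooth and $g,D^*g\in L^2(p)$. The identity $D^*(\chi g)=\chi D^*g-\chi'g$, applied to cutoffs $\chi$, shows that $g$ is in the form domain, with form value $\|D^*g\|^2$. If also $(D^*g)'\in L^2(p)$, integration by parts gives $Hg=(D^*g)'$.

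\begin{definition}
Let $\Lambda,\Lambda_1,\Lambda_2,\dots$ be i.i.d., with law the spectral measure of $H$ at the constant function $1$. Thus $\E e^{-s\Lambda}=\langle1,e^{-sH}1\rangle$ for $s\ge0$. Define
\begin{equation}\label{eq:psi}
 \psi_k(\tau)=\E\Bigl[\frac{k}{\Lambda_1+\dots+\Lambda_k}\Bigr]-\tau^2 .
\end{equation}
\end{definition}

Let $P(v)=\prod_{i=1}^kp(v_i)$. The supremum in the next lemma is a weighted torsional rigidity. We evaluate it by factorizing the semigroup, as is done for product domains in \cite{BBP}.

\begin{lemma}\label{lem:spec}
For every $k\ge1$,
\begin{equation}\label{eq:tor}
 \sup_{0\ne w\in C_c^\infty(\R^k)}\frac{(\int w)^2}{\int|\nabla w|^2/P}
 =\E\frac1{\Lambda_1+\dots+\Lambda_k}.
\end{equation}
Moreover, $\E\Lambda=J$ and $\E\Lambda^{-1}=\Var U$.
\end{lemma}

\emph{Proof.} Define $H_k$ on $L^2(P)$ by $e^{-sH_k}=(e^{-sH})^{\otimes k}$. Its spectral measure at $1$ is the law of $\sum_i\Lambda_i$.

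Products of elements of the domain of $H$ span a dense subspace that is invariant under the semigroup, hence a core for $H_k$. Approximating each factor in the form norm shows that products of test functions span a form core. On it, the form equals $\int|\nabla(Pg)|^2/P$. By $C^1$ approximation, the same holds on $C_c^\infty(\R^k)$.

With $w=Pg$, the left side of (\ref{eq:tor}) is therefore the supremum of $\langle1,g\rangle^2/\|H_k^{1/2}g\|^2$ over the form domain. By the spectral theorem and Cauchy--Schwarz it is at most the right side. The choice $g=(H_k+s)^{-1}1$, $s\downarrow0$, gives equality.

Next, $\E\Lambda=\|D^*1\|^2=J$. Finally, for $k=1$ we have $\int w=-\E[U(w'/p)(U)]$. The functions $w'/p$ are dense in the mean-zero subspace of $L^2(p)$, so the supremum is $\Var U$. \qed

In $L^2(P;\R^k)$, let $\mathcal G$ be the closure of $\{\nabla w/P:w\in C_c^\infty\}$. Let $\mathcal S$ be the closure of $\{F\in C_c^\infty:\dv F=0\}$.

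\begin{lemma}\label{lem:hodge}
For $k\ge2$, $\mathcal S=\mathcal G^\perp$.
\end{lemma}

The proof is in Appendix B.

\subsection{At Most $k$ Reads}
\begin{theorem}\label{th:k}
Let $\tau>0$ and $1\le k\le N$. The infimum of $r(\eta,\tau)$ over $k$-local UDF estimators is $\psi_k(\tau)$. It is approached by regular sliding-window estimators whose risk does not depend on $N$.

The function $\psi_k$ is non-decreasing and right-continuous. We have $\psi_\infty\le\psi_k\le\psi_1=\Var X$, and $\psi_k\to\psi_\infty$ pointwise. Unless $X$ is Gaussian, $\psi_k>\psi_\infty$ for every finite $k$.
\end{theorem}

\emph{Proof.} (i) \emph{Reduction to $\R^k$.} Let each output make exactly $k$ reads, ignoring those it does not need. Let $g_n(v_1,\dots,v_k)$ be output $n$ when the successive values read are $v_1,\dots,v_k$. Setting the unread entries to zero shows that $g_n$ has linear growth. On an i.i.d.\ input the values read are i.i.d., and the first is $u_n$.

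Let $g$ be the average of $g_n$ over $n$ and over permutations of $v_2,\dots,v_k$. Define a field on $\R^k$ by $F_i(v)=g(v_i,(v_j)_{j\ne i})$. By (\ref{eq:sure}) and Jensen's inequality,
\begin{equation}\label{eq:red}
 r(\eta,\tau)+\tau^2\ge k^{-1}\|v-F\|_{L^2(P)}^2 ,
\end{equation}
where $v$ also denotes the identity field.

(ii) \emph{The field has zero divergence.} We use polarization, as in the theory of unbiased estimation \cite{Hal}. For $s>0$ and $a\in\R^k$, put
\[
 Q(a)=\E[z\cdot F(a+sz)]=s\dv(F*\phi_s)(a).
\]
This function is symmetric. By Stein's lemma and the UDF property, its mean is zero when its arguments are i.i.d.\ with finite support.

Give mass $\alpha_j$ to the point $a_j$, for $1\le j\le k$. The mean of $Q$ is then a homogeneous polynomial in $\alpha$ that vanishes on the simplex, hence identically. Its coefficient of $\alpha_1\cdots\alpha_k$ is $k!\,Q(a)$. Thus $Q\equiv0$. Letting $s\downarrow0$ gives $\dv F=0$ in distributions, so $F\perp\mathcal G$.

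(iii) \emph{Lower bound.} Since $\int v\cdot\nabla w=-k\int w$, Lemma~\ref{lem:spec} shows that the projection of $v$ onto $\mathcal G$ has squared norm $k(\psi_k+\tau^2)$. Together with (\ref{eq:red}), this gives $r(\eta,\tau)\ge\psi_k(\tau)$.

(iv) \emph{Attainment.} For $k=1$, use the constant $\E X$. For $k\ge2$, Lemma~\ref{lem:hodge} gives $F\in C_c^\infty$ with $\dv F=0$ and $k^{-1}\|v-F\|^2$ arbitrarily close to $\psi_k+\tau^2$. Averaging over coordinate permutations makes $F$ equivariant and does not increase this norm. Put
\[
 \eta_n(u)=F_1(u_n,\dots,u_{n+k-1}).
\]
On any i.i.d.\ input, $\E\partial_1F_1=k^{-1}\E\dv F=0$. Hence $\eta$ is UDF. It is regular, and (\ref{eq:sure}) gives its risk.

(v) \emph{Properties.} By (iii) and (iv), $\psi_k(\tau)$ is the infimum of the risks of Lipschitz fields $F$ on $\R^k$ with $\dv F=0$. For $\tau'<\tau$, the field $F*\phi_{\sqrt{\tau^2-\tau'^2}}$ is of the same kind. By Jensen's inequality, its risk at $\tau'$ is at most that of $F$ at $\tau$. So $\psi_k$ is non-decreasing. As an infimum of continuous functions it is upper semicontinuous, hence right-continuous.

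Let $\bar\Lambda=k^{-1}\sum_i\Lambda_i$. Convexity gives $\E\bar\Lambda^{-1}\ge1/J$ and
\begin{equation}\label{eq:hm}
 \bar\Lambda^{-1}\le k^{-1}\textstyle\sum_i\Lambda_i^{-1}.
\end{equation}
These are the two stated bounds. Inequality (\ref{eq:hm}) also gives uniform integrability, so the law of large numbers yields $\psi_k\to\psi_\infty$. If $\psi_k=\psi_\infty$, then $\Lambda$ is constant and $J\Var U=1$. This is the equality case of the Cram\'er--Rao inequality, so $U$, and hence $X$, is Gaussian. \qed

\subsection{A Bounded Mean Number of Reads}
For $m>0$, define
\begin{equation}\label{eq:Psi}
 \Psi_m(\tau)=\inf_f\Bigl\{\E(f(U)-X)^2+\frac{\E f'(U)^2}{m\rho_*^2}\Bigr\},
\end{equation}
where $f$ ranges over Lipschitz functions with $\E f'(U)=0$. It suffices to take $f\in C_c^\infty$: cut off, mollify, and restore the constraint with a small multiple of a fixed test function. If $\rho_*=\infty$, the second term is zero and $\Psi_m=\psi_\infty$.

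\begin{theorem}\label{th:avg}
Let $\tau,m>0$. Every UDF estimator whose mean number of reads is at most $1+m$ has risk at least $\Psi_m(\tau)$. For every $\theta>0$, there is a regular sequence of such estimators, defined for large $N$, whose risk has a limit at most $\Psi_m(\tau)+\theta$.
\end{theorem}

\emph{Proof.} (i) \emph{Lower bound.} The argument follows the pattern of Wolfowitz's sequential information inequality \cite{Wol}. Let $u=x_0+\tau z$, and put
\begin{align*}
 f(a)&=N^{-1}\textstyle\sum_n\E[\eta_n\mid u_n=a],\\
 V&=N^{-1}\textstyle\sum_n\E(\eta_n-f(u_n))^2 .
\end{align*}
Then $f$ is Lipschitz and $\E f'(U)=0$. Also,
\[
 r(\eta,\tau)=\E(f(U)-X)^2+V,
\]
because the cross terms sum to zero. This settles the case $\rho_*=\infty$.

Let $\rho_*<\infty$. The mean of $\dv\eta$ is zero for i.i.d.\ inputs with any density $q$, since $\dv\eta$ is bounded and $q*\phi_s\to q$ in $L^1$. Take $q=p(1+\lambda f')$ and differentiate at $\lambda=0$. This gives $\sum_{n,j}\E[\partial_n\eta_n\,f'(u_j)]=0$. Integrating by parts in the terms with $j\ne n$, we obtain
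\[
 \E f'(U)^2=-\frac1N\sum_n\E\Bigl[\eta_n\,\rho(u_n)\sum_{j\ne n}f'(u_j)\Bigr].
\]
The values read are i.i.d., and $K_n$ is a bounded stopping time. By optional stopping, the inner sum may be replaced by its part $S_n$ over the entries actually read. Moreover,
\[
 \E[S_n|u_n]=0,\qquad \E S_n^2=\E[K_n-1]\,\E f'(U)^2.
\]
We may thus replace $\eta_n$ by $\eta_n-f(u_n)$. Cauchy--Schwarz now gives $\E f'(U)^2\le m\rho_*^2V$, as required.

(ii) \emph{Construction.} Fix $f\in C_c^\infty$ with $\E f'(U)=0$, and fix $0<m_0<m$ and $0<\rho_0<\rho_*$. For a large integer $\ell$ there is a bounded open interval $I$ on which $|\rho|>\rho_0$ and for which $\Pr(U\in I)=m_0/\ell$. Approximating $1_I/\E[\rho1_I]$ in $L^2(p)$ and rescaling gives $b\in C_c^\infty(I)$ with
\[
 \E b'(U)=1,\qquad \E b(U)^2\le \ell/(m_0\rho_0^2).
\]
Put $c=1-b'$, and let $L$ be a large integer. Choose a set $B$ of $\lceil NL^{-3/2}\rceil$ indices. Let $\alpha_n=N/|B|$ on $B$ and $\alpha_n=0$ elsewhere. Write $[h]_i^j$ for the average of $h(u_{n+i}),\dots,h(u_{n+j})$. For $N>\max(\ell,2L)$, define
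\begin{align}
 \eta_n={}&f(u_n)-b(u_n)[f']_1^\ell\notag\\
 &-\alpha_n\bigl(b(u_n)[f']_1^L+f(u_n)[c]_1^L\bigr)[c]_{L+1}^{2L}.\label{eq:con}
\end{align}
This sequence is regular. Indeed, all factors are bounded and Lipschitz, $\alpha_n\le L^{3/2}$, and each input affects a bounded number of outputs.

Consider any i.i.d.\ input, and let $d$ and $\beta$ be the means of $f'$ and $b'$ under its law. Then
\begin{align*}
 \E\partial_n\eta_n&=d-\beta d-\alpha_n\bigl(\beta d+d(1-\beta)\bigr)(1-\beta)\\
 &=(1-\alpha_n)\,d(1-\beta).
\end{align*}
Since $\sum_n\alpha_n=N$, the estimator is UDF.

(iii) \emph{Risk and reads.} Under the true law, $f'$ and $c$ have mean zero. The first line of (\ref{eq:con}) therefore has risk at most
\[
 \E(f(U)-X)^2+\E f'(U)^2/(m_0\rho_0^2).
\]
The second line has mean square $(N/|B|)\,O(L^{-2})=O(L^{-1/2})$ per coordinate. At any noise level, the risk depends on $N$ only through $N/|B|\to L^{3/2}$, so it has a limit.

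The average $[f']_1^\ell$ is needed only when $u_n\in I$. Hence
\begin{equation}\label{eq:reads}
 \textstyle\sum_nK_n\le N+\ell\,\#\{n:u_n\in I\}+2L|B| .
\end{equation}
The mean number of reads is thus at most $1+m_0+2L^{-1/2}+2L/N$. Choose $f,m_0,\rho_0$ to approach (\ref{eq:Psi}), and then take $L$ large. \qed

\subsection{The Optimal Recursion}
For $k\in\{1,2,\dots,\infty\}$, define
\begin{equation}\label{eq:opt}
 \bar e_0=\E X^2,\quad \bar\tau_t^2=\sigma^2+\bar e_t/\delta,\quad \bar e_{t+1}=\psi_k(\bar\tau_t).
\end{equation}

\begin{theorem}\label{th:it}
Fix $t$ and $\theta>0$, and let $N\to\infty$.

(a) If the estimators in (\ref{eq:alg}) are regular, UDF and $k$-local, then
\[
 N^{-1}\|x^{(t)}-x_0\|^2\ge\bar e_t-o_P(1).
\]
Any regular final estimator applied to $u^{(t)}$, whether UDF and local or not, has MSE at least $\mmse(\bar\tau_t)-o_P(1)$.

(b) For finite $k$, there are regular, UDF, $k$-local estimators for which the MSE of $x^{(t)}$ converges in probability to a limit at most $\bar e_t+\theta$.

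(c) Suppose that $\rho_*=\infty$ for every $\tau>0$, and let $m>0$. Then (b) holds for $k=\infty$, with estimators that make at most $(1+m+o_P(1))N$ reads in each iteration of the actual run.
\end{theorem}

\emph{Proof.} Every estimator is $N$-local, and $\psi_N\ge\psi_\infty$. So Theorem~\ref{th:k} gives $e_{s+1}\ge\psi_k(\tau_s)$, also when $k=\infty$. By monotonicity and induction, $e_s\ge\bar e_s$. Lemma~\ref{lem:se} now proves (a), since every estimator has risk at least $\mmse(\tau_t)$ at noise level $\tau_t$.

For (b) and (c), choose the estimators successively. Tune $\eta^{(s)}$ to $\lim_N\tau_s$ by Theorem~\ref{th:k} or Theorem~\ref{th:avg}, respectively, with tolerance $\theta'$. For a regular sequence, $\sqrt{r(\eta,\tau)}$ is Lipschitz in $\tau$ uniformly in $N$, so $e_{s+1}$ again has a limit. The function $\psi_k$ is right-continuous, and $\psi_\infty$ is continuous. Hence $\lim_Ne_t\to\bar e_t$ as $\theta'\downarrow0$.

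The bound on the reads follows from (\ref{eq:reads}). By Lemma~\ref{lem:se}, the fraction of entries of $u^{(s)}$ in $I$ converges in probability to $\Pr(U\in I)$. \qed

\subsection{Bernoulli--Gaussian Signals}
Let $X$ be Bernoulli--Gaussian with fixed $\epsilon\in(0,1)$, and put
\[
 \gamma=\frac{\epsilon}{1-\epsilon},\qquad \delta_\infty=\sup_{\tau>0}\frac{\psi_\infty(\tau)}{\tau^2}.
\]
The number $\delta_\infty$ is the noiseless recovery threshold of matched-filter OAMP with the optimal estimators of \cite{MP}.

\begin{lemma}\label{lem:bg}
For fixed $k$, $\psi_k(\tau)\to\epsilon^k$ as $\tau\downarrow0$. If $k\to\infty$ and $\tau\downarrow0$ at arbitrary rates, then
\begin{equation}\label{eq:bg}
 \psi_k(\tau)=(1+o(1))(\epsilon^k+\gamma\tau^2).
\end{equation}
\end{lemma}

The proof is in Appendix C. Letting $k$ grow fast enough gives $\psi_\infty(\tau)/\tau^2\to\gamma$. Since $\psi_\infty\le\epsilon$, it follows that $\gamma\le\delta_\infty<\infty$.

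\begin{theorem}\label{th:bg}
For the Bernoulli--Gaussian prior, the optimal error $\bar e_t$ is non-increasing in $t$. Its limit $e_*(k,\sigma)$ satisfies the following.

(a) For all $\delta$, $\sigma$ and finite $k$, we have $e_*\ge\epsilon^k$.

(b) Fix $\delta>\delta_\infty$. If $k\to\infty$ and $\sigma\to0$ at arbitrary rates, with $\sigma=0$ allowed, then
\begin{equation}\label{eq:main}
 e_*(k,\sigma)=(1+o(1))\,\frac{\epsilon^k+\gamma\sigma^2}{1-\gamma/\delta}.
\end{equation}

(c) Let $\sigma=0$, $\delta>\delta_\infty$ and $m>0$. Any positive target MSE is reached, in the large system limit, after finitely many iterations with regular UDF estimators that make at most $(1+m+o_P(1))N$ reads per iteration.
\end{theorem}

\emph{Proof.} We have $\bar e_1\le\Var X=\bar e_0$, and $\psi_k$ is non-decreasing. Hence $\bar e_t$ is non-increasing. Lemma~\ref{lem:bg} and monotonicity give $\psi_k\ge\epsilon^k$, which proves (a).

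For finite $k$, right-continuity gives
\[
 e_*=\psi_k(\tau_*),\qquad \tau_*^2=\sigma^2+e_*/\delta .
\]
In the limit of (b), $\tau_*$ is bounded. Suppose that it tends to $a>0$ along a subsequence. For each $a'>a$, we eventually have $e_*\le\psi_k(a')$, and $\psi_k(a')\to\psi_\infty(a')\le\delta_\infty a'^2$. Letting $a'\downarrow a$ gives $\delta\le\delta_\infty$, a contradiction. So $\tau_*\to0$, and (\ref{eq:bg}) gives
\[
 e_*=(1+o(1))(\epsilon^k+\gamma\sigma^2+\gamma e_*/\delta).
\]
Since $\gamma<\delta$, this is (\ref{eq:main}).

For (c), note that $|\rho(u)|\ge|u|/(1+\tau^2)$, so $\rho_*=\infty$. For $k=\infty$ and $\sigma=0$, we have $\bar e_t\le\epsilon(\delta_\infty/\delta)^t$. Apply Theorem~\ref{th:it}(c). \qed

Thus, for $\delta>\delta_\infty$ and $\sigma\downarrow0$, $k$-local UDF estimators can reach an MSE of $O(\sigma^2)$ if and only if
\[
 k\ge\frac{\log(1/\sigma^2)}{\log(1/\epsilon)}-O(1).
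\]

\section{Discussion}
The floor has a simple origin. With probability $\epsilon^k$, all $k$ entries read come from the Gaussian component of the prior. A UDF estimator must have zero mean divergence for a Gaussian prior too, and there it cannot beat a constant. Lemma~\ref{lem:bg} shows that, as $\tau\downarrow0$, this event accounts for the entire optimal error.

The calculation in \cite{Mim} uses the divergence-free property only at the true prior and the current $\tau_t$. Its recursion therefore also applies under the weaker definition of \cite{MP}. Our floor does not apply to estimators that satisfy only that definition, nor to OAMP with a global average of the divergence.

A floor does appear, however, under much less than universality. Suppose that a $k$-local estimator has zero mean divergence for the true prior at two noise levels $\tau$ and $\tau'$. Let $q$ be the density of $X+\tau'Z$. With $g$ as in the proof of Theorem~\ref{th:k},
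\[
 1=-\int(v_1-g(v))\,q'(v_1)\prod_{i=2}^kq(v_i)\,dv .
\]
Cauchy--Schwarz in $L^2(P)$ and (\ref{eq:red}) give
\[
 r(\eta,\tau)+\tau^2\ge\Bigl(\int\frac{q'^2}p\Bigr)^{-1}\Bigl(\int\frac{q^2}p\Bigr)^{-(k-1)}.
\]
For the Bernoulli--Gaussian prior and $\tau\le1$, we have $p\ge\epsilon\phi_1/\sqrt2$. For fixed $\tau'\in(0,1)$, both integrals are then bounded in $\tau$. Hence $r(\eta,\tau)\ge c^k-\tau^2$ for some $c=c(\epsilon,\tau')>0$.

For a prior with finite support, two reads suffice. Take $h\in C_c^\infty(\R^2)$ equal to $a_1v_2-a_2v_1$ near each pair $a$ of support points. The field $(\partial_2h,-\partial_1h)$ has zero divergence and equals $a$ near $a$. So $\psi_2(\tau)=O(e^{-c/\tau^2})$ for some $c>0$. If $\sigma=0$ and $\delta$ exceeds the finite number $\sup_\tau\psi_2(\tau)/\tau^2$, then $\bar e_t\to0$ for $k=2$.

Theorems~\ref{th:k} and~\ref{th:avg} and Lemma~\ref{lem:bg} concern the denoising step alone and do not involve $A$. The results on the iteration are proved only for Gaussian matrices and the matched filter. They take $N\to\infty$ first, and we make no claim about the system size needed by the construction (\ref{eq:con}).

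\section{Summary}
For i.i.d.\ signals, we found the least denoising error of Lipschitz UDF estimators under a worst-case limit and under an average limit on the number of reads. The first result yields the optimal SE for Gaussian matrices and the matched filter. For Bernoulli--Gaussian signals, a worst-case limit $k$ forces an error of at least $\epsilon^k$. Any average limit above one allows the optimum of matched-filter OAMP to be approached.

\appendix
\subsection{Proof of Lemma~\ref{lem:se}}
We use Theorem~1 and Corollary~2 of \cite{BMN} (arXiv numbering), with the measurement-side function $v\mapsto\omega-v$. They specialize as follows.

Let $x_0,\omega$ be deterministic, with $\|\omega\|^2/M\to\sigma^2$. Let the maps $q_0(h)=-x_0$ and $q_{s+1}(h)=\eta^{(s)}(x_0+h)-x_0$ be uniformly Lipschitz. Assume:
\begin{enumerate}
\item $N^{-1}\E[q_s(h)\cdot q_{s'}(h')]$ has a finite limit for all $s,s'$ and all $(h,h')\sim\mathcal N(0,\Sigma\otimes I_N)$;
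\item the limits in the recursion $\hat\tau_s^2=\sigma^2+\lim M^{-1}\E\|q_s(\hat\tau_{s-1}z)\|^2$ are positive;
\item $M^{-1}\E(\dv q_s)(\hat\tau_{s-1}z)\to0$ for $1\le s\le t$.
\end{enumerate}
Then $\Phi(u^{(t)}-x_0)-\E\Phi(\hat\tau_tz)\to0$ in probability for every uniformly pseudo-Lipschitz sequence $\Phi$. This class contains both test functions of Lemma~\ref{lem:se}.

Now let $x_0$ be random. The quantities
\begin{gather*}
 \bigl(N^{-1}\E_z\|\eta^{(s)}(x_0+\tau z)-x_0\|^2\bigr)^{1/2},\\
 N^{-1}\E_z[z\cdot\eta^{(s)}(x_0+\tau z)]
\end{gather*}
are $CN^{-1/2}$-Lipschitz in $x_0$ and $C$-Lipschitz in $\tau$. Their variances tend to zero. To see this, write each entry of $x_0$ as a function of a standard Gaussian variable, and approximate that function in $L^2$ within $\theta$ by a Lipschitz one. This changes each quantity by at most $C\theta$ in $L^2$. After the change, the Gaussian Poincar\'e inequality gives variance $O_\theta(1/N)$.

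Hence the first quantity differs from $r(\eta^{(s)},\tau)^{1/2}$ by $o_P(1)$. For $s<t$, the second is $o_P(1)$ by the UDF property.

From any subsequence, extract one along which these limits hold almost surely for rational $\tau$, hence locally uniformly in $\tau$. Arrange also that the $e_s$ converge and that $\|x_0\|^2/N$ and $\|\omega\|^2/M$ converge almost surely. Fix such a realization. Then $\hat\tau_s=\lim\tau_s$. Condition 2 holds because $e_0>0$ and $e_{s+1}\ge\mmse(\tau_s)$. Condition 3 holds by Stein's lemma.

The functions of $\Sigma$ in condition 1 are locally bounded and equicontinuous. By Arzel\`a--Ascoli, every subsequence has a further one on which that condition holds. The cited conclusion therefore holds in conditional probability. Dominated convergence and the law of large numbers for $x_0$ complete the proof. \qed

\subsection{Proof of Lemma~\ref{lem:hodge}}
Integration by parts gives $\mathcal S\perp\mathcal G$. Let $V\perp\mathcal S$. We show that $V\in\mathcal G$.

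Test against the fields whose $i$th component is $\partial_jh$, whose $j$th component is $-\partial_ih$, and whose other components vanish, with $h\in C_c^\infty$. This shows that $PV$ is curl-free. Hence $PV=\nabla w$ for some $w\in W^{1,2}_{\rm loc}(\R^k)$, and $\int|\nabla w|\le\|V\|_{L^2(P)}$.

By the Sobolev inequality \cite[Thm.~3.47]{AFP}, a function on $\R^k$, $k\ge2$, with integrable gradient lies in $L^{k/(k-1)}$ after a constant is subtracted. With this normalization, $w$ tends to zero at both ends of almost every line parallel to an axis.

Let $T(a)=\min\{\Pr(U\le a),\Pr(U\ge a)\}$. For small $\theta>0$, put $\chi=\min\{1,(T/\theta-1)_+\}$. This function has compact support. We have $|\chi'|=p/\theta$ on $\{\theta<T<2\theta\}$, a set of probability $2\theta$, and $\chi'=0$ almost everywhere else.

Restrict $w$ to one of the lines above. For $T(a)<2\theta$, integration over the corresponding tail and Cauchy--Schwarz give $w(a)^2\le2\theta\int_{T<2\theta}w'^2/p$. Therefore
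\[
 \int\frac{\chi'^2w^2}p\le4\int_{T<2\theta}\frac{w'^2}p .
\]
Integrating over the other coordinates yields
\[
 \int\frac{\chi'(v_i)^2w^2}P\le4\int_{T(v_i)<2\theta}V_i^2P\longrightarrow0
 \quad(\theta\downarrow0).
\]
So $w_\theta=w\prod_i\chi(v_i)$ satisfies $\nabla w_\theta/P\to V$ in $L^2(P)$. Each $w_\theta$ has compact support, and $P$ is bounded below on compact sets. Mollifying $w_\theta$ shows that $V\in\mathcal G$. \qed

\subsection{Proof of Lemma~\ref{lem:bg}}
Constants below depend only on $\epsilon$, and $\tau$ is small.

(i) \emph{Two approximate eigenfunctions.} Put $\nu^2=1+\tau^2$ and
\[
 g_0=(1-\epsilon)\phi_\tau/p,\qquad g_1=\epsilon\phi_\nu/p=1-g_0 .
\]
Then $D^*g_0=ug_0/\tau^2$ and $D^*g_1=ug_1/\nu^2$. Also, $|ug_i'|\le(u/\tau)^2g_0g_1$ and
\[
 p\,g_0g_1\le\sqrt{\phi_\tau\phi_\nu}\le\tau^{-1/2}e^{-u^2/(4\tau^2)}.
\]
Hence $\E[g_0g_1]$ and $\|ug_i'\|^2$ are $O(\tau^{1/2})$. In particular,
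\[
 \|g_0\|^2=1-\epsilon+O(\tau^{1/2}),\qquad \|g_1\|^2=\epsilon+O(\tau^{1/2}).
\]
Both functions are in the domain of $H$, and
\[
 (\tau^2H-1)g_0=ug_0',\qquad(\nu^2H-1)g_1=ug_1' .
\]

(ii) \emph{The law of $\Lambda$.} Let $\kappa=\tau^{1/8}$, and consider the disjoint intervals
\[
 I_0=\{\lambda:|\tau^2\lambda-1|\le\kappa\},\quad I_1=\{\lambda:|\nu^2\lambda-1|\le\kappa\}.
\]
The spectral projection of $g_i$ outside $I_i$ has norm $O(\tau^{1/4}/\kappa)=O(\kappa)$. Since $1=g_0+g_1$, the spectral projection of $1$ onto $I_i$ is within $O(\kappa)$ of $g_i$. Thus $\pi_i=\Pr(\Lambda\in I_i)$ satisfies
\[
 \pi_0=1-\epsilon+O(\kappa),\qquad\pi_1=\epsilon+O(\kappa).
\]

(iii) \emph{Evaluation of (\ref{eq:psi}).} Let $S$ count the $i\le k$ with $\Lambda_i\in I_0$. It is binomial with parameters $k$ and $\pi_0$. Write $\psi_k+\tau^2=T_0+T_+$, where
\[
 T_0=\E[\bar\Lambda^{-1};S=0],\qquad T_+=\E[\bar\Lambda^{-1};S\ge1].
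\]
For a lower bound on $T_0$, restrict to the event that all $\Lambda_i\in I_1$. For an upper bound, use (\ref{eq:hm}) and $\E\Lambda^{-1}=\epsilon+\tau^2$. We obtain
\[
 \frac{\nu^2\pi_1^k}{1+\kappa}\le T_0\le(\epsilon+\tau^2)(1-\pi_0)^{k-1}.
\]
So $T_0=(\epsilon+O(\kappa))^k$, uniformly in $k$. Cauchy--Schwarz and the definition of $I_0$ give
\begin{equation}\label{eq:Tp}
 \frac{\Pr(S\ge1)^2}{J}\le T_+\le\frac{\tau^2}{1-\kappa}\,\E[k/S;S\ge1].
\end{equation}
For fixed $k$ we have $T_+=O(k\tau^2)$, which proves the first claim.

Now let $k\to\infty$ and $\tau\downarrow0$. Hoeffding's inequality and $k/S\le k$ give $\E[k/S;S\ge1]\to1/(1-\epsilon)$. Also,
\[
 \sqrt J\le\|D^*g_0\|+\|D^*g_1\|\le\sqrt{1-\epsilon}/\tau+1.
\]
Hence (\ref{eq:Tp}) gives $T_+-\tau^2=(\gamma+o(1))\tau^2$.

If $k\le\kappa^{-1/2}$, then $T_0=(1+o(1))\epsilon^k$. Otherwise, both $T_0$ and $\epsilon^k$ are $o(\tau^2)$. In either case (\ref{eq:bg}) follows. \qed

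\end{document}
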